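# How Many Ballots Does Distributed Voting Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed voting, agents with unit-sum values for $m$ alternatives are split into $k$ districts, every district names one alternative, and the winner is one of those named. For deterministic ordinal mechanisms and districts of equal size, this raises the best possible distortion from $\Theta(m^2)$ to $\Theta(Km^2)$, where $K=\min\{k,m\}$. We ask how much of this loss such mechanisms can recover if the districts vote repeatedly and see the results of earlier ballots.

We show that $\Theta(1+\log K/\log\log m)$ ballots are necessary and sufficient for distortion $O(m^2)$. We also determine the whole tradeoff between ballots and distortion, up to a factor $1\pm\varepsilon$ and an additive constant in the number of ballots. The lower bounds hold for districts with at least $m$ agents. The mechanisms work for any common district size, use early votes as messages, and are obtained by the probabilistic method. For deterministic cardinal mechanisms, we show that the best distortion is $\Theta(k)$ for any number of ballots from $2$ to $\lfloor m/k\rfloor/\log m$.

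## 1 Introduction

Many collective decisions are taken by delegations. The members of each group settle on a position, and only that position counts when the groups meet. The cost of this arrangement can be measured by the *distortion* [Procaccia and Rosenschein, 2006], the worst-case ratio between the optimal social welfare and the welfare of the winner. With unit-sum values for $m$ alternatives, the best deterministic rule that sees the rankings of all agents has distortion $\Theta(m^2)$ [Caragiannis and Procaccia, 2011; Caragiannis et al., 2017].

Filos-Ratsikas et al. [2020] introduced a model with $k$ districts, each of which passes on a single representative alternative. For districts of equal size, they proved that Plurality-of-Plurality has distortion $O(km^2)$. Filos-Ratsikas and Voudouris [2023] then proved a lower bound of $\Omega(km^2)$ for *every* deterministic ordinal mechanism, when $m$ is large enough relative to $k$. For deterministic cardinal mechanisms with a unanimous in-district rule, they showed that the right bound is $\Theta(km)$. Thus, no choice of deterministic ordinal rules avoids the factor $k$.

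### 1.1 Voting more than once

These results assume that the districts vote once. Assemblies of delegations often vote many times. In 1801, the US House of Representatives, with one vote per state, needed 36 ballots to elect a president, and party conventions have needed more. A delegation still casts only one vote at a time, but it can react to what the others did. This suggests our question:

> *How many ballots are needed before districts do as well, up to a constant factor, as a centralized election?*

There are two easy benchmarks. With $O(m)$ ballots, a district can describe its approximate plurality scores. With $O(\log m)$ ballots, the districts can run a binary search for an alternative whose plurality score is about average or better. Neither says whether two ballots already suffice, or whether the number should depend on $k$ or on $m$.

The known lower bound does not help either. It rests on the fact that a district must name an alternative that one of its agents ranks first, and the argument for this fact does not apply to ballots before the last.

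### 1.2 Our Contributions

We answer the question for deterministic mechanisms and districts of equal size. Logarithms are to base $2$, and we write
$$K=\min\{k,m\},\qquad r^*=\frac{\log K}{\log\log m}.$$
Table 1 summarizes the results for polynomially many districts.

| | One ballot (known) | $\gamma r^*$ ballots | $(1+\varepsilon)r^*$ ballots | Centralized |
|---|---|---|---|---|
| Ordinal | $\Theta(km^2)$ | $k^{1-\gamma+o(1)}m^2$ | $\Theta(m^2)$ | $\Theta(m^2)$ |
| Cardinal | $\Theta(km)$ | $\Theta(k)$ | $\Theta(k)$ | $1$ |

*Table 1: The best deterministic distortion for $k=m^c$ equal-sized districts, where $c,\gamma,\varepsilon\in(0,1)$ are constants. The one-ballot cardinal lower bound assumes unanimity.*

**Ordinal Mechanisms.** Let $\rho=\log m\cdot\max\{1,(\log K)/r\}$. Our main result (Theorem 4.7) is that, for every fixed $\varepsilon>0$ and large $m$, the best distortion with $r$ ballots is
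$$\Theta(m^2)\cdot\max\left\{1,\ \frac{K}{\rho^{(1\pm\varepsilon)r\pm O(1)}}\right\}.$$
Each ballot therefore removes a polylogarithmic factor. A constant number of ballots reaches $O(m^2)$ exactly when $K$ is at most polylogarithmic in $m$. When $r^*\to\infty$, the threshold is $r^*$, with leading constant one.

The lower bound (Section 3) needs at least $m$ agents per district. It uses the minimax theorem to answer each ballot so that no small set of alternatives is known to contain a favorite of many districts.

The main step of the upper bound (Section 4) is a *single* ballot that replaces the $m$ alternatives by a list of about $K$ items, which can then be searched. For very few ballots this search is not optimal, and we give a second procedure that can gain about $\log^2 m$ per ballot instead of $\log m$. Both procedures use early votes to encode information. We make no claim about incentives or running time.

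**Cardinal Mechanisms.** In Section 5 we show that a second ballot gives distortion $O(k)$, and that up to $\lfloor m/k\rfloor/\log m$ ballots give no further asymptotic improvement. These two short proofs use standard ideas, and we include them for comparison.

### 1.3 Further Related Work

Distributed voting with one ballot has also been studied for metric preferences [Anshelevich et al., 2022; Abam et al., 2025]. The communication needed to compute voting rules was studied by Conitzer and Sandholm [2005]. Mandal et al. [2019, 2020] related unit-sum distortion to the length of one message from each voter who knows her own values. Chen et al. [2026] gave protocols that trade rounds and communication against metric distortion. To our knowledge, repeated ballots have not been considered in the present model.

Our ordinal problem contains the task of finding an element that lies in many of $k$ privately held dense sets. The closest work we know is that of Kozachinskiy and Podolskii [2020] on multiparty Karchmer–Wigderson games. There, a constant number of players look for a common zero of sparse vectors, which binary search finds, and the cost is the total number of bits. We count rounds of short messages as the number of players grows.

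We borrow several ideas:

- The hard districts are a variant of the *divided* districts of Filos-Ratsikas and Voudouris [2023].
- The summation in Lemma 3.1 is a form of Stechkin's inequality.
- Lemma 4.2 is inspired by the covering argument of Lautemann [1983] and by samplers with very small error [Zuckerman, 1997].
- The choice among scales in Lemma 4.5 resembles Levin's work investment strategy (see [Goldreich, 2014]).
- Theorem 5.2 adapts the counting argument of Alon et al. [1999] for deterministic multiparty disjointness.

## 2 Preliminaries

An instance has a set $A$ of $m$ alternatives and $k$ districts with $\lambda$ agents each. Agent $i$ has values $v_i(a)\ge 0$ with $\sum_{a\in A}v_i(a)=1$. She also has a ranking of $A$ in non-increasing order of value, with ties broken arbitrarily.

### 2.1 Mechanisms

An *$r$-ballot mechanism* is deterministic and has two steps.

- **Step 1:** In each of $r$ ballots, all districts simultaneously name one alternative. The choice of a district depends on the preferences of its own agents and on the *record*, which lists the votes of every district in the earlier ballots.
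- **Step 2:** Based on the complete record, the over-districts rule elects one of the alternatives named in the last ballot.

The mechanism is *ordinal* if districts use only the rankings of their agents, and *cardinal* if they may use the values. For $r=1$ we recover the deterministic mechanisms of Filos-Ratsikas and Voudouris [2023].

In our upper bounds, all districts follow the same rule. Our lower bounds hold even if they follow different rules and any alternative may be elected.

### 2.2 Social Welfare and Distortion

The social welfare of $a$ is $\mathrm{SW}(a)=\sum_i v_i(a)$. The distortion of a mechanism is the supremum of $\max_a\mathrm{SW}(a)/\mathrm{SW}(w)$, where $w$ is the winner, over all instances with the given $k$ and $m$ and any $\lambda$. We write $\Delta_r(k,m)$ for the best distortion of an ordinal $r$-ballot mechanism.

### 2.3 Some useful observations

**Votes as messages.** One ballot can carry any one of $m$ messages from each district. A mechanism that finishes early can repeat its last ballot.

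**Mixing districts.** Call the preferences of a district *consistent* with a record if, given the earlier ballots in the record, they produce each of that district's recorded votes. By induction on the ballots, any instance in which every district is consistent with a record produces that record.

**One ballot.** The winner of Plurality-of-Plurality represents at least $k/K$ districts. In each of them, at least $\lambda/m$ agents rank it first, and these agents value it at least $1/m$. Hence $\Delta_r(k,m)\le Km^2$ for all $r$.

**Concentration.** We use two standard Chernoff bounds. If $X$ is a sum of independent $[0,1]$-valued variables and $\mu=\mathbb E X$, then $\Pr[X<\mu/2]\le e^{-\mu/8}$, and $\Pr[X\ge z]\le 2^{-z}$ for all $z\ge6\mu$.

## 3 A lower bound for ordinal mechanisms

Let $\lambda\ge m\ge 8$. Fix $\beta\in(0,1/2]$ and put $\alpha=1-\beta$.

Fix an alternative $x$, and let $\mathcal T$ be the family of subsets of $A\setminus\{x\}$ of size $\lfloor m/2\rfloor$. With each $T\in\mathcal T$ we associate one district profile. Its first places are spread as evenly as possible over $T$, every agent ranks $x$ second, and the other positions are filled in a fixed order.

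We build a record one ballot at a time. A *state* consists of non-empty families $\mathcal F_1,\dots,\mathcal F_k\subseteq\mathcal T$, where $\mathcal F_d$ holds the sets that are still consistent for district $d$.

A set $H\subseteq A$ *blocks* a family if it intersects every member of the family. Let $\mathrm{bl}(H)$ be the number of districts $d$ such that $H$ blocks $\mathcal F_d$. The state is *$h$-open* if
$$\mathrm{bl}(H)\le k\,(|H|/h)^\alpha\qquad\text{for every }H\subseteq A .$$

The next ballot splits each $\mathcal F_d$ into at most $m$ non-empty parts $\mathcal F_{d,a}$, according to the vote $a$. We must choose one part for every district. We first show how to do this against a known weighting of the sets $H$.

**Lemma 3.1.** *Suppose that the state is $h$-open, and let $\nu$ assign non-negative weights to the non-empty subsets of $A$. Define*
$$y_d=\min_a\ \nu\big(\{H: H\text{ blocks }\mathcal F_{d,a}\}\big),\qquad \Gamma=\frac{8k}{\beta}\Big(\frac{\log m}{h}\Big)^{\alpha},$$
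*where the minimum is over the non-empty parts. Then $\sum_d y_d\le\Gamma\sum_H\nu(H)|H|^\alpha$.*

*Proof.* Place the sets on $(0,\infty)$ in non-increasing order of size, giving $H$ an interval of length $\nu(H)$. Let $H_z$ be the set at position $z$, with $H_z=\emptyset$ after the last interval. The function $\varphi(z)=|H_z|$ is non-increasing, and $\int_0^\infty\varphi^\alpha=\sum_H\nu(H)|H|^\alpha$.

Fix $\theta>0$. Take a Poisson process of rate $(\log m)/\theta$ on $(\theta,\infty)$, and let $U$ be the union of the sets $H_z$ at its points.

Suppose that $y_d>2\theta$. For each part $\mathcal F_{d,a}$, the positions $z>\theta$ at which $H_z$ blocks the part have total length more than $\theta$. The process misses them with probability at most $e^{-\log m}\le 1/(2m)$. So, with probability at least $1/2$, the set $U$ blocks every part, and hence blocks $\mathcal F_d$. By openness and Jensen's inequality,
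$$|\{d:y_d>2\theta\}|\le 2\,\mathbb E[\mathrm{bl}(U)]\le 2k\,\big(\mathbb E|U|/h\big)^\alpha .$$

Since $\varphi$ is non-increasing,
$$\mathbb E|U|\le\frac{\log m}{\theta}\int_\theta^\infty\varphi(z)\,dz\le\log m\sum_{j\ge0}2^j\varphi(2^j\theta).$$
We now use the subadditivity of $z\mapsto z^\alpha$ and integrate over $\theta$:
$$\begin{aligned}
\sum_d y_d&=2\int_0^\infty|\{d:y_d>2\theta\}|\,d\theta\\
&\le4k\Big(\frac{\log m}{h}\Big)^\alpha\sum_{j\ge0}2^{j\alpha}\int_0^\infty\varphi(2^j\theta)^\alpha\,d\theta\\
&=4k\Big(\frac{\log m}{h}\Big)^\alpha\frac{1}{1-2^{-\beta}}\int_0^\infty\varphi(z)^\alpha\,dz .
\end{aligned}$$
The lemma follows because $1-2^{-\beta}\ge\beta/2$. ∎

Next, we find one choice of votes that works against all sets at once.

**Lemma 3.2.** *Suppose that the state is $h$-open and $h\le k/\log m$. Then the votes in the next ballot can be chosen so that the new state is $h'$-open, where $h'=\beta h/(5000\log m)$.*

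*Proof.* For a vector $\mathbf a$ of votes that selects a non-empty part for each district, let $\mathrm{bl}_{\mathbf a}$ be the blocking count of the resulting state. Consider the finite zero-sum game in which the minimizer picks $\mathbf a$, the maximizer picks a non-empty $H$, and the payoff is $\mathrm{bl}_{\mathbf a}(H)/|H|^\alpha$.

Given a mixed strategy $\pi$ of the maximizer, apply Lemma 3.1 with $\nu(H)=\pi(H)/|H|^\alpha$. The votes that attain the minima $y_d$ have expected payoff $\sum_d y_d\le\Gamma$. By the minimax theorem, there is a distribution over $\mathbf a$ such that
$$\mathbb E[\mathrm{bl}_{\mathbf a}(H)]\le\Gamma|H|^\alpha\qquad\text{for all }H.$$
Each term of the count $\mathrm{bl}_{\mathbf a}(H)$ depends on the vote of one district. We can therefore draw the votes independently from their marginals without changing these expectations.

If $1\le|H|\le h$, then $6\Gamma|H|^\alpha\ge48k|H|/h\ge48|H|\log m$. The Chernoff bound gives
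$$\Pr\big[\mathrm{bl}_{\mathbf a}(H)\ge6\Gamma|H|^\alpha\big]\le m^{-48|H|}.$$
There are at most $m^j$ sets of size $j$, so these probabilities sum to less than $1$. If $|H|>h$, then $6\Gamma|H|^\alpha>k\ge\mathrm{bl}_{\mathbf a}(H)$. The empty set blocks nothing. Hence some $\mathbf a$ satisfies, for all $H$,
$$\mathrm{bl}_{\mathbf a}(H)\le6\Gamma|H|^\alpha=k\left(\frac{(48/\beta)^{1/\alpha}\,|H|\log m}{h}\right)^\alpha .$$
Finally, $(48/\beta)^{1/\alpha}=48^{1/\alpha}\beta^{-\beta/\alpha}/\beta\le48^2e^{2/e}/\beta\le5000/\beta$. ∎

**Theorem 3.3.** *For $\lambda\ge m\ge8$ and every $\beta\in(0,1/2]$, every ordinal $r$-ballot mechanism has distortion at least*
$$\frac{m^2}{16}\max\left\{1,\ \left(\frac{K}{\log m\cdot(5000\log m/\beta)^r}\right)^{1-\beta}\right\}.$$

*Proof.* Initially every $\mathcal F_d$ equals $\mathcal T$, which can be blocked only by sets of size at least $m/2$. This state is $h_0$-open for $h_0=K/\log m\le m/2$. Applying Lemma 3.2 in every ballot gives a complete record whose state is $h_r$-open, where $h_r=h_0/(5000\log m/\beta)^r$.

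Let $w$ be the winner for this record. For each district choose $T_d\in\mathcal F_d$, with $w\notin T_d$ whenever possible. The resulting profile produces the record, so $w$ wins. Moreover, $w$ has first places in only $\mathrm{bl}(\{w\})\le k\min\{1,h_r^{-\alpha}\}$ districts.

If nobody ranks $w$ first, let every agent have value $1$ for her favorite. The distortion is then infinite.

Otherwise $w\ne x$. Let the agents who rank $w$ first have value $1/m$ for every alternative, and let all other agents have value $1/2$ for their favorite and for $x$. In any district, at most $\lceil\lambda/\lfloor m/2\rfloor\rceil\le4\lambda/m$ agents rank $w$ first. Therefore
$$\mathrm{SW}(w)\le\frac{4\lambda}{m^2}\,\mathrm{bl}(\{w\}),\qquad \mathrm{SW}(x)\ge\frac{k\lambda}{2}\Big(1-\frac4m\Big)\ge\frac{k\lambda}{4}.$$
The ratio is at least $(m^2/16)\max\{1,h_r^\alpha\}$. ∎

## 4 Upper bounds for ordinal mechanisms

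In this section, $m$ exceeds a sufficiently large absolute constant, and $k$ and $\lambda$ are arbitrary.

Let $p_d(a)$ be the fraction of agents in district $d$ who rank $a$ first. The *weight* of $a$ in $d$ is $\lfloor2mp_d(a)\rfloor$, so the weights of a district sum to between $m$ and $2m$. Let $Q(a)$ be the total weight of $a$ over all districts. Every agent values her favorite at least $1/m$, so $\mathrm{SW}(a)\ge\lambda Q(a)/(2m^2)$. Consequently,
$$\frac{\max_a\mathrm{SW}(a)}{\mathrm{SW}(w)}\le\frac{2km^2}{Q(w)}.\tag{1}$$
It suffices to find an alternative of large total weight.

### 4.1 Agreeing on a short agenda

Fix an integer $J$ with $1\le J\le\log m$, and let $W=\lfloor(2K)^{1/J}\rfloor+1$. Then $W^J>2K$ and $W\le4K^{1/J}$. The *bands* are the intervals $[W^j,W^{j+1})$ for $0\le j<J$. Both of our mechanisms start with the following *opening ballot*.

- A district that gives some alternative weight more than $2K$ announces this fact.
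- Every other district announces a band such that its weights in that band sum to at least $m/J$.

An announcement of the first kind is possible only if $K<m$, and then $K=k$. In that case, the districts that made it name such an alternative in a second ballot, and one of these is elected. By (1), the welfare ratio is at most $m^2$. We exclude this case from now on.

Let $[s,sW)$ be the most frequently announced band. The districts that announced it are *active*, and there are at least $k/J$ of them. The later votes of all other districts are ignored.

For an active district $d$, let $q_d$ be its weight vector with the entries outside the band set to zero. Then $q_d$ is a *type*, by which we mean an integer vector with entries in $\{0\}\cup[s,sW)$ and sum in $[m/J,2m]$. There are at most $\binom{3m}{m}\le8^m$ types.

A *bundle* is a sequence of $s$ alternatives. The value of a bundle $X$ for a type $q$ is
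$$g_q(X)=\frac1s\max_{a\in X}q(a)\ \in\ \{0\}\cup[1,W).$$
An *agenda* of length $L$ is a sequence of $L$ bundles. It is *good* for $q$ if the average value of its bundles is at least $1/(6J)$, and *bad* otherwise. In a *random* agenda, all alternatives are drawn independently and uniformly.

**Lemma 4.1.** *For every type, a random agenda of length $L$ is bad with probability at most $e^{-L/(24JW)}$.*

*Proof.* Suppose that the support of $q$ has size $\sigma m$. Its non-zero entries are at least $s$ and sum to at most $2m$, so $\sigma s\le2$. A random bundle meets the support with probability at least $1-e^{-\sigma s}\ge\sigma s/3$. Given that it does, its first element in the support is uniform there, and has expected weight at least $1/(J\sigma)$. Thus $\mathbb E[g_q(X)]\ge1/(3J)$. Now apply the lower-tail Chernoff bound to the $L$ variables $g_q(X)/W$. ∎

A deterministic mechanism cannot draw an agenda. Instead, we let the agenda depend on the votes, in such a way that each district has a vote that protects it whatever the others do.

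**Lemma 4.2.** *Let $u,c,L$ be positive integers with $\big(ue^{-L/(24JW)}\big)^c\le m^{-2K}$. One ballot suffices to determine a public list of $u$ agendas of length $L$ such that, for every active district, fewer than $c$ of them are bad.*

*Proof.* For every non-empty $Z\subseteq A$ with $|Z|\le K$, independently draw a list of $u$ independent random agendas. There are at most $m^K$ such sets.

Fix a type $q$. Call $Z$ *spoiled* if at least $c$ agendas in its list are bad for $q$. By Lemma 4.1 and a union bound over the choices of $c$ agendas, this has probability at most $m^{-2K}$, independently for different sets $Z$.

If every alternative belongs to a spoiled set, then at least $\lceil m/K\rceil$ sets are spoiled. This has probability at most
$$\big(m^K\cdot m^{-2K}\big)^{\lceil m/K\rceil}\le m^{-m}<8^{-m}.$$
By a union bound over the types, we can fix the lists in advance, for each band, so that every type has an alternative that lies in none of its spoiled sets.

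Each active district votes for such an alternative. The set $Z$ of their votes has size at most $K$ and is spoiled for none of them. We take the list of $Z$. ∎

### 4.2 Searching an agenda

Let $B=\lfloor\log m/(3\log\log m)\rfloor$. We search the agenda by splitting it into $B$ parts at a time, and we allow the search to stop early.

**Lemma 4.3.** *Suppose that a public agenda of length $L=B^R$, with $LW\le m^4$, is good for at least $z>0$ active districts. For every integer $0\le t\le R$, a further $t+2$ ballots suffice to elect an alternative $w$ with*
$$Q(w)\ge\frac{zB^t}{33JL}.$$

*Proof.* Let $G(X)=\sum_{d\text{ active}}g_{q_d}(X)$. The average of $G$ over the agenda is at least $z/(6J)$.

In each of the first $t$ ballots, split the remaining bundles into $B$ equal parts. Every active district reports its total value for each part, rounded down to a power of $1+1/\log m$ unless it is zero. Non-zero totals lie in $[1,m^4]$, so there are at most $2+4\log^2m\le\log^3m$ possible reports per part. They fit in one ballot because $(\log^3m)^B\le m$.

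We keep the part with the largest reported total. This divides the average of $G$ by at most $1+1/\log m$. Since $t\le4\log m/\log B\le\log m$, the average at the end is at least $z/(6eJ)$.

The remaining bundles contain at most $sL/B^t$ alternatives. Let $a_d$ maximize $q_d$ among them. For each remaining bundle $X$ we have $q_d(a_d)\ge s\,g_{q_d}(X)$, and so
$$\sum_{d\text{ active}}q_d(a_d)\ge\frac{sz}{6eJ}.$$

In the next ballot, each active district reports $q_d(a_d)$, rounded down to a power of two unless it is zero. In the last ballot it names $a_d$. We elect the alternative for which the reports of the districts naming it have the largest sum. This sum is at most $Q(w)$, and at least
$$\frac{sz}{12eJ}\cdot\frac{B^t}{sL}\ge\frac{zB^t}{33JL}.\qquad∎$$

The mechanism **Agenda-Search** holds the opening ballot, uses Lemma 4.2 to obtain a single agenda, and searches it.

**Theorem 4.4.** *For all integers $1\le J\le\log m$ and $t\ge0$, Agenda-Search with $t+4$ ballots has distortion at most*
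$$66J^2m^2\max\left\{1,\ \frac{K^{1+1/J}\log^4m}{B^t}\right\}.$$

*Proof.* Let $L=B^R$ be the smallest power of $B$ that is at least $48JWK\ln m$. For large $m$ we have $L\le K^{1+1/J}\log^4m$ and $LW\le m^4$. Lemma 4.2 with $u=c=1$ gives an agenda that is good for all active districts. Apply Lemma 4.3 with $z=k/J$ and $\min\{t,R\}$ search ballots, and then use (1). ∎

### 4.3 Gaining more from the first ballots

Agenda-Search gains a factor of roughly $\log m$ per ballot. For small $r$, Theorem 3.3 with $\beta=r/\log K$ leaves room for a further factor of $(\log K)/r$ per ballot. We now show that this factor can be achieved. The idea is to start from many agendas and let each district trade its chance of being served against the strength of the guarantee it receives.

Let $b=\lfloor(\log m)/4\rfloor$, and let $\ell,t$ be positive integers such that
$$2^\ell\le\sqrt m\qquad\text{and}\qquad(\ell b2^\ell)^t\le K.\tag{2}$$
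Let $u_0$ be the smallest power of two larger than $K$, and put $u=(b2^\ell)^tu_0\le2K^2$.

**Lemma 4.5.** *Suppose that a public list of $u$ agendas contains at most $K$ bad agendas for each active district. Then $t+2$ ballots suffice to select an agenda that is good for at least $\frac{k}{2JK}(\ell b/4)^t$ active districts.*

*Proof.* We maintain a shrinking list and a public set of *live* districts. Each live district $d$ has a public upper bound $c_d$ on the number of its bad agendas in the list. Let $\Psi=\sum_{d\text{ live}}1/c_d$. Initially all active districts are live and $c_d=K$, so $\Psi\ge k/(JK)$.

*Choosing a scale.* In each of the first $t$ ballots, split the list into $b2^\ell$ equal parts. Consider a live district $d$. For $0\le i<\ell$, put $\tau_i=2c_d/(\ell b2^i)$, and call a part *$i$-overloaded* if it contains more than $\tau_i$ agendas that are bad for $d$.

We claim that for some $i$, at most $b2^i$ parts are $i$-overloaded. The thresholds decrease geometrically, so the number of bad agendas in a part is at least the sum of $\tau_i/2$ over all $i$ for which the part is $i$-overloaded. If the claim failed, the total number of bad agendas would exceed $\sum_{i<\ell}b2^i\tau_i/2=c_d$, a contradiction. The district picks such an $i$.

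*Voting.* Divide the parts, in a fixed way, into $2^i$ groups, each consisting of $2b$ cells of $2^{\ell-i-1}$ parts. Some group contains at most $b$ of the $i$-overloaded parts, so at least $b$ of its cells contain none. The district announces $i$, this group, and $b$ such cells. The number of possible messages is at most $\sum_{i<\ell}2^i4^b\le2^\ell4^b\le m$.

In this way, the district *endorses* a fraction $2^{-i-1}$ of the parts, and each endorsed part has at most $\tau_i$ bad agendas.

*Updating.* We keep one part. The districts that endorsed it stay live, and each replaces $c_d$ by its own $\tau_i$. Averaged over the parts, the contribution of district $d$ to the new value of $\Psi$ is
$$\frac{2^{-i-1}}{\tau_i}=\frac{\ell b}{4c_d}.$$
We can therefore keep a part that multiplies $\Psi$ by at least $\ell b/4$.

*Finishing.* After $t$ ballots, $u_0$ agendas remain. Each update divides $c_d$ by a number between $1$ and $\ell b2^\ell$, so $1\le c_d\le K$ by (2).

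Let $n_d$ be the smallest power of two larger than $c_d$. Then $n_d\le2c_d$ and $n_d\le u_0$. District $d$ splits the list into $n_d$ equal intervals and announces one that contains no bad agenda. There are fewer than $2u_0\le m^2$ such dyadic intervals, so two ballots suffice. By averaging, some agenda lies in at least $\sum_{d\text{ live}}1/n_d\ge\Psi/2$ of the announced intervals, and we select it. ∎

The mechanism **Filtered-Agenda-Search** inserts this procedure before the search.

**Theorem 4.6.** *If $\ell$ and $t$ satisfy (2), then Filtered-Agenda-Search with $t+9$ ballots has distortion at most*
$$\frac{132\,Km^2\log^2m}{(\ell b/4)^t}.$$

*Proof.* Take $J=\lfloor\log m\rfloor$, so that $W\le16$, and take $L=B^3$. For large $m$ we have $L\ge120JW\ln m$, and hence $ue^{-L/(24JW)}\le2m^2\cdot m^{-5}\le m^{-2}$. Thus Lemma 4.2 applies with $c=K$.

Use Lemma 4.5 to select an agenda, and search it completely by Lemma 4.3 with $R=3$. Including the opening ballot, this takes $1+1+(t+2)+5$ ballots. The winner satisfies $Q(w)\ge k(\ell b/4)^t/(66J^2K)$, and (1) gives the bound. ∎

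### 4.4 The tradeoff

We now show that the two mechanisms together match the lower bound.

**Theorem 4.7.** *For every $\varepsilon\in(0,1)$ there is a constant $C$ such that the following holds for all $m\ge C$ and all $k,r\ge1$. With $\rho=\log m\cdot\max\{1,(\log K)/r\}$,*
$$\frac{m^2}{16}\max\left\{1,\frac{K}{\rho^{(1+\varepsilon)r+1}}\right\}\ \le\ \Delta_r(k,m)\ \le\ Cm^2\max\left\{1,\frac{K}{\rho^{(1-\varepsilon)r-C}}\right\}.$$
*The upper bound holds for every district size $\lambda$, and the lower bound for every $\lambda\ge m$.*

*Proof.* Throughout, $m$ is large in terms of $\varepsilon$.

*Lower bound.* If $r>(\log K)/2$, then $\rho^r\ge4^r>K$, and the bound $m^2/16$ from Theorem 3.3 suffices.

Otherwise, apply that theorem with $\beta=r/\log K$. The quantity $V=K/(\log m\cdot(5000\rho)^r)$ is at most $K$, so
$$V^{1-\beta}\ge VK^{-\beta}=\frac{K}{\log m\cdot(10^4\rho)^r}\ge\frac{K}{\rho^{(1+\varepsilon)r+1}}.$$

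*Upper bound.* For $r\le9$, the bound $Km^2$ suffices. Let $r\ge10$.

*Case 1: $(\log K)/r>(\log m)^{\varepsilon/2}$.* Put $\ell=\lfloor(\log K)/(2r)\rfloor$ and $t=r-9$. Then $2^{\ell t}\le\sqrt K$ and $(\ell b)^t\le(\log m)^{2r}\le\sqrt K$, so (2) holds. Also $\ell b/4\ge\rho/128\ge\rho^{1-\varepsilon}$. Since $\log m\le\rho$, Theorem 4.6 gives distortion at most $132Km^2/\rho^{(1-\varepsilon)r-11}$.

*Case 2: $(\log K)/r\le(\log m)^{\varepsilon/2}$.* Now $\rho\le(\log m)^{1+\varepsilon/2}$, which implies
$$\rho^{(1-\varepsilon)(1+\varepsilon/4)}\le(\log m)^{1-\varepsilon/4}\le B\le\log m.$$
Put $Y=K/\rho^{(1-\varepsilon)r}$. For any integer $J$ with $4/\varepsilon\le J\le\log m$, Theorem 4.4 with $t=r-4$ gives distortion at most
$$66J^2m^2\max\{1,\ Y^{1+1/J}\log^8m\}.$$
If $Y\le(\log m)^{-8}$, choose $J=\lceil4/\varepsilon\rceil$. The distortion is then at most $66\lceil4/\varepsilon\rceil^2m^2$.

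Otherwise choose $J=\lfloor\log m\rfloor$. Then $Y^{1/J}\le K^{1/J}\le4$, and the distortion is at most $264\,m^2Y\log^{10}m\le264\,m^2Y\rho^{10}$. ∎

Taking $\varepsilon=1/2$ shows that $O(1+r^*)$ ballots give distortion $O(m^2)$. Theorem 3.3 with $\beta=1/2$ shows that $\Omega(1+r^*)$ ballots are needed. When $r^*$ grows, we also obtain the leading constant.

**Corollary 4.8.** *Suppose that $m\to\infty$ and $r^*\to\infty$, and let $r=(\gamma+o(1))r^*$ for a constant $\gamma>0$. If $\gamma\le1$, then $\Delta_r(k,m)=K^{1-\gamma+o(1)}m^2$. If $\gamma>1$, then $\Delta_r(k,m)=\Theta(m^2)$.*

*Proof.* Here $\rho=(\log m)^{1+o(1)}=K^{o(1)}$ and $\rho^r=K^{\gamma+o(1)}$. Apply Theorem 4.7 with arbitrarily small fixed $\varepsilon$. ∎

## 5 Cardinal mechanisms

With access to the values, a centralized rule has distortion $1$. We show that a second ballot brings distributed mechanisms to $O(k)$, and that progress then stops for a long time. We assume $m\ge8$.

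**Theorem 5.1.** *There is a cardinal $2$-ballot mechanism with distortion at most $2K$.*

*Proof.* Let $a_d$ be an alternative of maximum average value in district $d$. This average lies in $[1/m,1]$. The district first reports it, rounded down to a power of two, and then names $a_d$.

The reports sum to at least $\max_a\mathrm{SW}(a)/(2\lambda)$. At most $K$ alternatives are named, so the districts naming one of them account for at least a $1/K$ fraction of this sum. We elect that alternative. Its welfare is at least $\max_a\mathrm{SW}(a)/(2K)$. ∎

**Theorem 5.2.** *If $r\log m\le\lfloor m/k\rfloor$, then every cardinal $r$-ballot mechanism has distortion at least $k/(4e)$.*

*Proof.* Form $s=\lfloor m/k\rfloor$ disjoint groups of $k$ alternatives. A *transversal* contains one alternative from each group. It defines a district in which all agents have value $1/s$ for each of its members. There are $(k!)^s\ge(k/e)^{ks}$ instances in which the $k$ districts have disjoint transversals.

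Classify these instances by their record and by the district whose transversal contains the winner, using the first district if there is none. There are at most $km^{rk}\le4^{ks}$ classes, so some class has at least $(k/(4e))^{ks}$ instances. Let $w$ be its winner.

Let $n_{d,j}$ be the number of alternatives of group $j$ that district $d$ uses in some instance of this class. The product of these $ks$ numbers is at least the size of the class. By the AM–GM inequality, their average is at least $k/(4e)$. The groups contain $ks$ alternatives, so some alternative $x$ is used by at least $k/(4e)$ districts.

Give each district one of its transversals from the class, containing $x$ whenever possible. Every district is consistent with the record, so $w$ still wins. At most one district has positive value for $w$. Hence $\mathrm{SW}(w)\le\lambda/s$, while $\mathrm{SW}(x)\ge k\lambda/(4es)$. ∎

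## 6 Open Problems

Theorem 4.7 leaves an additive constant in the number of ballots, so the exact order of the ordinal distortion with two or three ballots is open. It would also be useful to construct the lists of Lemma 4.2 in polynomial time.

Our mechanisms ask districts to vote for alternatives that their agents may dislike. The lower bound continues to hold if every vote must be the favorite of some agent in the district, but we do not know whether $O(1+r^*)$ such ballots suffice for distortion $O(m^2)$.
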